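\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\def\pspace{\mbox{\textsc{PSpace}}}
\def\pclass{\ensuremath{\mathrm{P}}}
\def\np{\ensuremath{\mathrm{NP}}}
\def\pnp{\ensuremath{\mathrm{P}^{\mathrm{NP}}}}
\def\dynamics{\mathbf{d}}
\def\reach{{\sc Reachability}}
\def\target{{\sc ReachTarget}}
\def\equil{{\sc ReachEquilibrium}}
\def\tor{\mathsf{OR}}
\def\tand{\mathsf{AND}}
\def\tall{\mathsf{ALL}}
\def\tany{\mathsf{ANY}}
\def\tcopy{\mathsf{COPY}}
\def\maj{\mathrm{maj}}
\def\For{\mathcal{F}_{\vee}}
\def\Fand{\mathcal{F}_{\wedge}}
\def\Hor{\mathcal{H}_{\vee}}
\def\Hand{\mathcal{H}_{\wedge}}
\def\Hany{\mathcal{H}_{\mathrm{any}}}
\def\Hall{\mathcal{H}_{\mathrm{all}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large{\bf Opinion Evolution in directed networks: a dichotomy for local threshold-based dynamics}}
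\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a local threshold-based opinion dynamics, the individuals of a network of trusting and distrusting relationships synchronously revise a binary opinion according to two thresholds that depend on their in-degree. For the Majority Rule in directed networks, it is \pspace-complete to decide whether a given configuration, an agreement within a given set, or an equilibrium is ever reached. This paper asks which other thresholds behave in the same way. For every fixed pair of polynomial-time computable threshold functions, each of the three problems is shown to be \pspace-complete or in \pnp, with explicit criteria for signed and for unsigned directed networks. The criteria depend both on the problem and on the presence of signs. In particular, for the Unanimity Rule, under which an individual yields only when all its in-neighbors oppose it, the first two problems are \pspace-complete while reaching an equilibrium is \pnp-complete.
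\end{abstract}

\section{Introduction}
When relationships are symmetric, synchronous threshold models of opinion evolution are easy to predict. In an unweighted undirected network the opinions enter a cycle of length at most two after polynomially many steps \cite{GO1980,GFP1985}. Results of this kind persist when keeping an opinion and adopting it are subject to different thresholds: see \cite{KMMK2011} for the period, and \cite{Chatterjee2020} for the number of configurations met under the underpopulation rule. Di Ianni \cite{DiIanni2022} placed the underpopulation rule and the deterministic Majority Rule within the class of {\em local threshold-based} dynamics, whose two thresholds are arbitrary functions of the degree, and proved one polynomial bound for the whole class in undirected unsigned graphs.

In directed graphs the class has been examined one rule at a time. Chistikov, Lisowski, Paterson and Turrini \cite{CLPT2020} proved that convergence under the Majority Rule is \pspace-complete, and remarked that their gadgets adapt to quota rules. In \cite{DiIanni2022}, \pspace-completeness under the Majority Rule is stated, with or without signs, for three problems: reaching a given configuration (\reach), reaching agreement within a given set (\target), and reaching an equilibrium (\equil). The underpopulation rule in directed graphs is considered in \cite{DiIanni2023}, and the unanimity rule appears in \cite{GLP2015}. For general synchronous Boolean systems, related problems have been studied over the standard gate bases \cite{OU2017}, under structural parameters \cite{EGHK2023}, and in acyclic graphs \cite{RMRS2021}, where reachability is intractable in general but polynomial for monotone functions.

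\subsection*{Paper contributions}
This paper determines the local threshold-based dynamics for which directed graphs make each of the three problems \pspace-complete, and those for which distrust is needed to do so.

Opinions are written $0$ and $1$. A node of in-degree $k$ keeps opinion $1$ if at least $\theta^+(k)$ in-neighbors push it to $1$, and passes from $0$ to $1$ if at least $\theta^-(k)$ do. Both thresholds may be taken in $\{0,\ldots,k+1\}$. {\em Throughout the paper the dynamics $\dynamics$ is fixed, and its thresholds are computable in time polynomial in $k$.}

A degree $k$ is {\em absorbing} if $\theta^+(k)=0$ or $\theta^-(k)=k+1$, so that one opinion is never abandoned. It is {\em blinking} if $\theta^+(k)=k+1$ and $\theta^-(k)=0$, so that the opinion changes at every step. Any other degree is {\em active}; degree $0$ never is. An active degree with extreme thresholds has one of the following {\em types}.
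\[
\begin{array}{l|ccc}
 & \theta^-(k)=0 & \theta^-(k)=1 & \theta^-(k)=k\\ \hline
\theta^+(k)=1 & \tor^{\uparrow} & \tor & \tall\\
\theta^+(k)=k & \tand^{\uparrow} & \tany & \tand\\
\theta^+(k)=k+1 & \mbox{(blinking)} & \tor^{\downarrow} & \tand^{\downarrow}
\end{array}
\]
Types $\tor$ and $\tand$ take the disjunction and the conjunction of the pushes. The arrow $\uparrow$ adds that a $0$ is always followed by a $1$, and $\downarrow$ that a $1$ is always followed by a $0$. An $\tall$ node changes when all its in-neighbors push against its opinion, and an $\tany$ node when at least one does. For $k=1$ several names coincide, and the type may be called by any of them.

The dynamics is {\em covered} by a family of types if every active degree has a type in the family. The relevant families are
\[
\begin{array}{ll}
\For=\{\tor,\tor^{\uparrow}\}, & \Fand=\{\tand,\tand^{\downarrow}\},\\[2pt]
\Hor=\{\tor,\tor^{\uparrow},\tor^{\downarrow}\}, & \Hand=\{\tand,\tand^{\uparrow},\tand^{\downarrow}\},\\[2pt]
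\Hany=\{\tany,\tor^{\downarrow},\tand^{\uparrow}\},\qquad & \Hall=\{\tall\}.
\end{array}
\]

\begin{theorem}\label{thm::reach}
In unsigned directed graphs, \reach\ and \target\ are in \pnp\ if $\dynamics$ is covered by $\For$ or by $\Fand$, and are \pspace-complete otherwise. In signed directed graphs, they are in \pnp\ if no degree $k\geq 2$ is active, and are \pspace-complete otherwise.
\end{theorem}

\begin{theorem}\label{thm::equil}
In unsigned directed graphs, \equil\ is in \pnp\ if $\dynamics$ is covered by one of $\Hor$, $\Hand$, $\Hany$, $\Hall$, and is \pspace-complete otherwise. In signed directed graphs, it is in \pnp\ if $\dynamics$ is covered by $\Hany$ or by $\Hall$, and is \pspace-complete otherwise.
\end{theorem}

\begin{theorem}\label{thm::unanimity}
Both in signed and in unsigned directed graphs, \equil\ is in \pclass\ if $\dynamics$ is covered by $\Hany$, and is \pnp-complete if $\dynamics$ is covered by $\Hall$ and some degree $k\geq 2$ is active.
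\end{theorem}

As an example, fix a rational $q\in[0,1]$ and let a node change its opinion when at least $\max\{1,\lceil qk\rceil\}$ of its $k$ in-neighbors push against it. The case $q=1$ is the {\em Unanimity Rule}. For every $q$, \reach\ and \target\ are \pspace-complete. Instead, \equil\ is in \pclass\ for $q=0$, \pspace-complete for $0<q<1$, and \pnp-complete for $q=1$. Hence the hardness result of \cite{CLPT2020} does not extend to unanimity unless $\pnp=\pspace$. For the underpopulation rule with constant thresholds $t_1,t_2\geq 1$, all three problems are \pspace-complete in unsigned graphs when $(t_1,t_2)\neq(1,1)$. When $t_1=t_2=1$, they are in \pnp\ without signs and \pspace-complete with signs. Apart from Theorem~\ref{thm::unanimity}, the cases inside \pnp\ are not classified further.

After the definitions of Section~\ref{sec::prelim}, the upper bounds are proved in Section~\ref{sec::upper}. Section~\ref{sec::circuit} treats the dynamics that can iterate a circuit, by the dual-rail method also used in \cite{CLPT2020}. The main constructions are in Sections~\ref{sec::cascade} and~\ref{sec::equil}. The first evaluates a quantified formula under the Unanimity Rule, which is monotone, in a graph that is acyclic except for the cycles feeding it. The second lets the earlier of two coincidences among periodic signals decide whether the network stops.

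Some tools are borrowed. An $\tall$ node is the C-element of Muller and Bartky \cite{MB1959}. Token counts along cycles and min-plus recurrences come from the theory of marked graphs \cite{CHEP1971,BCOQ1992}. Cycles of prime lengths as a source of hardness go back to \cite{SM1973}, and circuits that recover a binary counter from its residues are used for lower bounds in \cite{GL2010}.

\section{Preliminary definitions and notations}\label{sec::prelim}
A directed signed graph $G=(V,A,\lambda)$, with $\lambda:A\to\{-1,1\}$ and $n=|V|$, has no loops and no parallel arcs; opposite arcs are allowed. It is {\em unsigned} if all arcs are positive. A {\em configuration} is a function $\omega:V\to\{0,1\}$, and $\bar x$ stands for $1-x$. An arc $(u,v)$ {\em pushes} $v$ to $\omega(u)$ if it is positive, and to $\overline{\omega(u)}$ if it is negative. It is {\em tense} if it pushes $v$ to $\overline{\omega(v)}$. A node is called absorbing, blinking, active or of a given type according to its in-degree.

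The {\em evolution} from $\omega_0$ is given by $\omega_{t+1}=\dynamics(G,\omega_t)$, all nodes being updated at once, and the {\em history} of $v$ is $\omega_0(v)\omega_1(v)\ldots$. Given $G$ and $\omega_0$, \reach\ asks whether some $\omega_t$ equals a given configuration, \target\ whether some $\omega_t$ is constant on a given set of nodes, and \equil\ whether $\omega_{t+1}=\omega_t$ for some $t$. Every configuration that is met is met before time $2^n$, so the three problems are in \pspace. Two remarks will be used throughout.

{\em Duality.} Exchanging the opinions $0$ and $1$ replaces $(\theta^+,\theta^-)$ by $(k+1-\theta^-,k+1-\theta^+)$ and preserves the three problems. It exchanges $\tor$ with $\tand$ and $\uparrow$ with $\downarrow$, and it fixes $\tall$ and $\tany$.

{\em Repeated inputs.} Constructions of in-degree at most $K$ may use parallel arcs. To remove them, replace every node by $K$ twins with the same opinion, and the $i$-th arc $(u,v)$ entering $v$ by arcs from the $i$-th twin of $u$ to all twins of $v$. Twins agree forever and reproduce the original evolution. Hence a type occurring at a degree $k\geq2$ is available with two inputs. Moreover, any active degree provides, when all inputs coincide, one of the three types of degree one. These are denoted $\tcopy$, $\tcopy^{\uparrow}$ (if $\theta^-(k)=0$) and $\tcopy^{\downarrow}$ (if $\theta^+(k)=k+1$). Suitably initialized, they act as {\em delay nodes}: $\tcopy$ repeats any history one step later, $\tcopy^{\uparrow}$ any history without $00$, and $\tcopy^{\downarrow}$ any history without $11$.

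\section{Dynamics with extreme thresholds: the upper bounds}\label{sec::upper}
The evolutions considered in this section may be superpolynomially long, but they split into few stretches that can be described concisely.

A {\em forecast} for $\omega_0$ is a Boolean circuit mapping every $t\leq 2^n$, written in binary, to a configuration $\hat\omega_t$, with $\hat\omega_0=\omega_0$. It {\em fails} at the least $t$, if any, such that $\hat\omega_t\neq\dynamics(G,\hat\omega_{t-1})$; before that time it gives the true evolution. With an \np\ oracle, the failure time is found by binary search, and one more query tells whether a configuration of the sought kind occurs before it (or at all, if there is no failure). If none does, the procedure rejects when there is no failure, and otherwise restarts from $\dynamics(G,\hat\omega_{t-1})$. So a problem is in \pnp\ whenever forecasts causing polynomially many restarts can be computed in polynomial time with an \np\ oracle.

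In the {\em clamped evolution}, absorbing nodes are forced to keep their opinions. Since an absorbing node changes at most once in the true evolution, forecasts describing the clamped evolution cause at most $n$ restarts.

\begin{lemma}\label{lemma::periodic}
Consider a node with arbitrary integer thresholds. If the opinions of its in-neighbors have an even period $p$ from time $t_0$ on, then its own opinion has period $p$ from time $t_0+p$ on.
\end{lemma}
\begin{proof}
When $P$ in-neighbors push the node to $1$, the map applied to its opinion is the identity if $\theta^+\leq P<\theta^-$, the negation if $\theta^-\leq P<\theta^+$, and a constant otherwise. The first two cannot both occur at one node. Hence the composition of $p$ consecutive maps is a constant or the identity, and applying it twice has the same effect as applying it once.
\end{proof}

\begin{lemma}\label{lemma::unary}
If no degree $k\geq2$ is active, the three problems are in \pnp\ in signed graphs.
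\end{lemma}
\begin{proof}
Consider the clamped evolution. Going backward from an active node leads to a constant node, a blinking node or a cycle of active nodes. It is enough to exhibit, for each such cycle, an even period $p\leq 4n$ valid from time $n+1$. Then, by Lemma~\ref{lemma::periodic}, every node has a known period at most $4n$ from time $4n^2+n+1$ on, and a simulation yields the forecast.

For type $\tcopy$, twice the length of the cycle is such a period. By duality only $\tcopy^{\downarrow}$ remains, and then no history on the cycle contains $11$. Along a positive arc $(u,v)$ of the cycle, $\omega_{t+1}(v)=\omega_t(u)$ for $t\geq1$, because $\omega_t(u)=1$ implies $\omega_{t-1}(u)=\omega_t(v)=0$. Along a negative arc,
\[
\omega_{t+1}(v)=\overline{\omega_t(v)}\wedge\overline{\omega_t(u)},
\]
so $000$ in the history of $v$ would force $11$ in that of $u$. Thus, if the cycle has a negative arc, none of its histories contains $000$ from time $n$ on.

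It follows that $\omega_{t+2}(v)=\omega_t(u)$ along a negative arc, for $t\geq n+1$. Indeed, if $\omega_t(u)=1$, then $\omega_{t+1}(u)=\omega_{t+1}(v)=0$ and $\omega_{t+2}(v)=1$. If $\omega_t(u)=0$, then either $\omega_{t+1}(u)=1$, or $\omega_{t-1}(u)=1$ and so $\omega_{t+1}(v)=1$; in both cases $\omega_{t+2}(v)=0$. Every arc is therefore a delay of one or two steps, and twice the total delay is the required period.
\end{proof}

\begin{lemma}\label{lemma::disjunctive}
Let every node of an unsigned graph be constant, blinking, or of type $\tor$ or $\tor^{\uparrow}$. A circuit giving $\omega_t$ for all $t\leq2^n$ can be computed in polynomial time with an \np\ oracle. Hence, if $\dynamics$ is covered by $\For$ or by $\Fand$, the three problems are in \pnp\ in unsigned graphs.
\end{lemma}
\begin{proof}
Call the nodes of type $\tor$ or $\tor^{\uparrow}$ disjunctive. Let $Z$ be the set of nodes reached from an $\tor^{\uparrow}$ node by a nonempty walk of disjunctive nodes.

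First, $\omega_t(v)$ is computable in polynomial time for $v\notin Z$. The constant nodes, the blinking nodes and the $\tor$ nodes outside $Z$ evolve autonomously by a Boolean matrix $M$, once a constant is represented by a loop and a blinking node by a cycle of length two. Repeated squaring gives their opinions. An $\tor^{\uparrow}$ node $v\notin Z$ has all its in-neighbors among them. Since $\bigvee_{a\leq s\leq b}M^s=M^a(I\vee M)^{b-a}$, binary search finds the last $s<t$ at which an in-neighbor of $v$ holds $1$. Then $v$ holds $1$ at time $s+1$ and alternates until time $t$. If there is no such $s$, it alternates from time $0$.

Second, for $t\geq n$ every $v\in Z$ is updated as an $\tor$ node. The history of an $\tor^{\uparrow}$ node has no $00$, and a disjunctive node repeats every $1$ of an in-neighbor one step later. So $v$ has an in-neighbor $u$ whose history has no $00$ from time $n-1$ on. If $\omega_t(v)=0$, then $\omega_{t-1}(u)=0$ and $\omega_t(u)=1$, and the arrow makes no difference.

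Consequently, for $v\in Z$ and $t\geq n$, $\omega_t(v)=1$ if and only if there is a {\em witness} $(u,s)$, with $n\leq s\leq t$ and $\omega_s(u)=1$, such that
\begin{itemize}
\item $s=n$ or $u\notin Z$, and
\item some walk of length $t-s$ from $u$ to $v$ has all nodes after the first in $Z$.
\end{itemize}
A candidate witness is tested by repeated squaring. For every $u\notin Z$, every modulus $m\leq n$ and every residue class modulo $m$, use the oracle to tabulate the least $s\in[n,2^n]$ in that class with $\omega_s(u)=1$, if any. If a witness has $u\notin Z$ and $t-s>n$, its walk contains a cycle in $Z$ of some length $m\leq n$. By repeating the cycle, $s$ can be replaced by the tabulated time congruent to it modulo $m$. So only $s=n$, $s\geq t-n$ and the tabulated times need to be tested. Given the table, this is a polynomial-time algorithm, and it yields the circuit. The last assertion follows by clamping and duality.
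\end{proof}

The remaining bounds concern \equil\ only. A graph with a blinking node has no equilibrium, so it is assumed from now on in this section that there is none.

\begin{lemma}\label{lemma::quiet}
Let $D$ be a set of active nodes. Suppose that, up to time $2n+2$, the in-neighbors of $D$ outside $D$ keep their opinions and no arc of a cycle contained in $D$ is tense. Then $\omega_{2n+2}$ and $\omega_{2n}$ coincide on $D$.
\end{lemma}
\begin{proof}
Let $v\in D$ have $j$ in-neighbors in its own strongly connected component of the subgraph induced by $D$. They always push $v$ to its current opinion, so $v$ acts as a node with thresholds $\theta^+-j$ and $\theta^-$ reading only its other in-neighbors. The resulting network is acyclic and has constant inputs. Apply Lemma~\ref{lemma::periodic} with $p=2$ along a topological order.
\end{proof}

\begin{lemma}\label{lemma::any}
If $\dynamics$ is covered by $\Hany$, \equil\ is in \pclass\ in signed graphs. If $\dynamics$ is covered by $\Hor$ or by $\Hand$, it is in \pnp\ in unsigned graphs.
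\end{lemma}
\begin{proof}
In $\Hany$, an active node entered by a tense arc changes. Let a cycle of active nodes have a tense arc. If all its nodes change, that arc stays tense. Otherwise the cycle has an arc $(u,v)$ such that $u$ changes and $v$ does not; this arc was not tense and becomes so. The cycle thus has a tense arc forever, and no equilibrium is reached.

So, if an equilibrium is reached, Lemma~\ref{lemma::quiet} applies to the set of all active nodes in every interval of $2n+2$ steps in which no absorbing node changes. One of the first $n+1$ consecutive intervals has this property. A configuration is repeated in it, and must be the equilibrium. Simulating $(n+1)(2n+2)$ steps decides the problem.

For $\Hor$, let $D$ consist of the $\tor^{\downarrow}$ nodes and of the nodes that reach one by a path of active nodes. All in-neighbors of $D$ are in $D$ or are absorbing. Suppose that an equilibrium is reached. In it the $\tor^{\downarrow}$ nodes hold $0$, and so does every in-neighbor of an active node holding $0$. Hence all of $D$ holds $0$, and $D$ contains no $\tor^{\uparrow}$ node.

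Now let a cycle $C$ in $D$ carry both opinions at some time. Then it has an arc from a $1$ to a $0$, so it carries a $1$ at the next time. If $C$ has only $\tor^{\downarrow}$ nodes, it also carries a $0$ at the next time. If $C$ has an $\tor$ node, then also the state with all $1$'s is followed by a state containing a $1$. Either way $C$ never becomes entirely $0$, a contradiction. So no arc of a cycle in $D$ is ever tense.

The algorithm simulates $2n+2$ steps and restarts from there if an absorbing node has changed. Otherwise it rejects if $\omega_{2n+2}$ and $\omega_{2n}$ differ on $D$, which is correct by Lemma~\ref{lemma::quiet}. If they coincide, every node of $D$ is constant or blinks in the clamped evolution from $\omega_{2n}$, and Lemma~\ref{lemma::disjunctive} provides a forecast for that evolution. The case of $\Hand$ is dual.
\end{proof}

\begin{lemma}\label{lemma::all}
If $\dynamics$ is covered by $\Hall$, \equil\ is in \pnp\ in signed graphs.
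\end{lemma}
\begin{proof}
Once an in-neighbor of an $\tall$ node has stopped changing, the node changes at most once more. So all nodes reachable from an eventually constant node are eventually constant. Hence an equilibrium is reached if and only if one is reached in every strongly connected component that has no entering arc and no absorbing node. Assume that $G$ is such a component.

Let $\tau_t(e)\in\{0,1\}$ indicate that arc $e$ is tense at time $t$, and let $c_t(v)$ indicate that $v$ changes in step $t$, from time $t$ to time $t+1$. Then $c_t(v)$ is the minimum of $\tau_t$ over the arcs entering $v$. A {\em collision} occurs on $e=(u,v)$ in step $t$ if $\tau_t(e)=c_t(u)=1$ and $c_t(v)=0$; let $\kappa_t(e)$ be its indicator. Since $\tau_{t+1}(e)=\tau_t(e)\oplus c_t(u)\oplus c_t(v)$ and $c_t(v)\leq\tau_t(e)$,
\begin{equation}\label{eq::tokens}
\tau_{t+1}(e)=\tau_t(e)+c_t(u)-c_t(v)-2\kappa_t(e).
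\end{equation}
Summing (\ref{eq::tokens}) along a cycle shows that its number of tense arcs never increases, and drops at each collision on it. Every arc lies on a cycle, so the whole evolution contains at most $n|A|$ collisions.

Let $C_t(v)=\sum_{s<t}c_s(v)$. If no collision occurs before step $t$, then (\ref{eq::tokens}) gives $\tau_t(u,v)=\tau_0(u,v)+C_t(u)-C_t(v)$, and therefore
\[
C_{t+1}(v)=\min_{(u,v)\in A}\{C_t(u)+\tau_0(u,v)\}.
\]
Until a collision occurs, $C_t(v)$ is thus the least $\tau_0$-weight of a walk with $t$ arcs ending at $v$. This weight is computable by repeated min-plus squaring, and adding it to $\omega_0(v)$ modulo $2$ defines a forecast. Every failure is preceded by a new collision, so there are at most $n|A|$ restarts.
\end{proof}

\section{Dynamics that iterate a circuit: hardness of the three problems}\label{sec::circuit}

\begin{lemma}\label{lemma::circuit}
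If $\dynamics$ is covered by none of $\Hor$, $\Hand$, $\Hany$, $\Hall$, the three problems are \pspace-hard in unsigned graphs. If some degree $k\geq2$ has a type in $\For\cup\Fand$, they are \pspace-hard in signed graphs.
\end{lemma}
\begin{proof}
Up to duality, one of the following cases holds.
\begin{itemize}
\item[(a)] An active degree $k$ has $2\leq\theta^-(k)\leq k-1$.
\item[(b)] Active degrees $k,k'\geq2$ have $\theta^-(k)=k$ and $\theta^-(k')=1$.
\item[(c)] Both $\tand^{\downarrow}$ and $\tor^{\uparrow}$ occur at degrees at least $2$.
\item[(d)] $\tall$ occurs at a degree at least $2$, and $\tcopy^{\downarrow}$ is available.
\item[(e)] Signs are allowed, and $\tand$ or $\tand^{\downarrow}$ occurs at a degree at least $2$.
\end{itemize}
Indeed, the second hypothesis is (e) or its dual. Under the first, suppose that (a), (b) and their duals fail. Then either all active degrees have $\theta^-(k)\in\{0,1\}$ or all have $\theta^-(k)\in\{0,k\}$, and either all have $\theta^+(k)\in\{k,k+1\}$ or all have $\theta^+(k)\in\{1,k+1\}$. Three of the four combinations are $\Hor$, $\Hand$ and $\Hany$. In the fourth, $\dynamics$ is covered by $\{\tall,\tor^{\uparrow},\tand^{\downarrow}\}$. If $\tall$ occurs at a degree at least $2$, then (d) or its dual holds, as $\Hall$ does not cover $\dynamics$. Otherwise (c) holds, as neither $\Hor$ nor $\Hand$ does.

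The reduction is from the following problem, which encodes the halting of a polynomial-space machine: given circuits $F:\{0,1\}^m\to\{0,1\}^m$ and $r:\{0,1\}^m\to\{0,1\}$ and a vector $\xi$, is $r(F^i(\xi))=0$ for some $i\geq0$? By De Morgan's laws, $(F,\bar F,r,\bar r)$ is computed from $(\xi,\bar\xi)$ by binary conjunctions and disjunctions.

Every node has a {\em resting} opinion, which is $0$ except where stated in case (c). A node {\em carries} the bit $x$ when its history shows a word $w_x$ between two stretches of $0$'s. The word is $x11$ in case (d) and the single symbol $x$ otherwise. A {\em clock} $c$ carries the bit $1$, and a cycle of resting delay nodes provides a node that always holds $0$. Three acyclic gadgets, which may read these two, are needed: a conjunction, a disjunction and a {\em valve}. On inputs carrying $x$ and $r$, the valve outputs $w_x$ if $r=1$, and its output stays $0$ if $r=0$. Delay nodes are tacitly inserted to align inputs. Each gadget below rests while its inputs rest, and returns to rest a bounded time after they do. Except in case (d), the valve is a conjunction.

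(a) Let $b=\theta^-(k)$. A conjunction reads $b-1$ copies of $x$ and one of $y$. A disjunction reads $x$, $y$ and $b-1$ copies of $c$. The other inputs are always $0$. The node returns to $0$ because $\theta^+(k)\geq1$.

(b) Degree $k$ gives the conjunction and degree $k'$ the disjunction.

(c) $\tand^{\downarrow}$ gives the conjunction. The $\tor^{\uparrow}$ nodes rest at $1$, and a cycle of them carries a second clock $\bar c$, consisting of a single $0$ that travels alongside $c$. The disjunction is
\[
\tand^{\downarrow}\big(c,\ \tor^{\uparrow}(\tor^{\uparrow}(\bar c,x),\tor^{\uparrow}(\bar c,y))\big).
\]
The second clock passes through its own valve $\tor^{\uparrow}(\bar c,\bar r)$, which erases it exactly when $r=0$.

(d) An $\tall$ node turns $x11$ and $y11$ into $(x\wedge y)11$. A $\tcopy^{\downarrow}$ node turns $x11$ into $x\bar xx$, and an $\tall$ node turns $x\bar xx0$ and the delayed clock $0111$ into $0\bar x11$. This gives negation, and hence disjunction. For the valve, $\tcopy^{\downarrow}$ nodes produce $r\bar rr$ from $r11$ and $101$ from the clock. Three $\tall$ nodes then combine these two words into $r0r$, this word and the clock into $rrr$, and finally $rrr$ and $x11$ into the required output.

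(e) A conjunction with a positive arc from $c$ and a negative arc from $x$ carries $\bar x$. This gives negation, and hence disjunction.

Assemble the circuit from the gadgets, and pass the clock and the bits of $F$ and $\bar F$ through valves controlled by $r$. Lead them back to the inputs along delay paths, so that they arrive together after all gadgets have returned to rest. Initially the clocks and the words for $(\xi,\bar\xi)$ lie at the ends of these paths, and everything else rests.

If $r$ eventually vanishes, the whole graph reaches the resting configuration, which is an equilibrium. Otherwise $c$ circulates forever through nodes resting at $0$. In that case no equilibrium is reached, and the nodes resting at $0$ never agree. Taking the resting configuration, or the set of nodes resting at $0$, as the target gives the three reductions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::equil}]
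The upper bounds are Lemmas~\ref{lemma::any} and~\ref{lemma::all}, and hardness in unsigned graphs is Lemma~\ref{lemma::circuit}. For signed graphs, it remains to consider a dynamics covered by $\Hor$ or $\Hand$ but not by $\Hany$. All types of degree one lie in $\Hany$, so some degree $k\geq2$ has a type in $\For\cup\Fand$, and Lemma~\ref{lemma::circuit} applies again.
\end{proof}

\section{The Unanimity Rule and its relatives: hardness without feedback}\label{sec::cascade}
By Lemmas~\ref{lemma::any} and~\ref{lemma::all}, the construction above cannot work for the dynamics still left in Theorem~\ref{thm::reach}, unless $\pnp=\pspace$. They will be shown to simulate the following acyclic device.

A {\em cascade} is an acyclic network of {\em sources} and {\em joins} that take binary values in {\em slots} $s=0,1,\ldots$. A source follows a periodic sequence, one period of which is listed explicitly. A join $v$ has two inputs $a,b$ and obeys
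\[
v(s)=\maj\big(a(s),b(s),v(s-1)\big)\qquad (s\geq1).
\]
Its initial value is given, and equals that of its inputs if they agree. So a join can {\em rise} from $0$ to $1$, or {\em fall} from $1$ to $0$, only in a slot in which one of its inputs does the same.

\begin{lemma}\label{lemma::cascade}
From a quantified Boolean formula $\Phi$ one can compute in polynomial time a cascade with $N$ nodes, a join $z$ and an integer $T$ such that:
\begin{itemize}
\item[(i)] nodes rise only in odd slots and fall only in even slots, and the listed periods are even and divide $T$;
\item[(ii)] no node changes in slots $1,\ldots,4N$ or $T+1,\ldots,T+4N$;
\item[(iii)] if $\Phi$ is false, $z$ is always $0$; if $\Phi$ is true, $z(T)=1$ and $v(T)=v(0)$ for every other node $v$.
\end{itemize}
\end{lemma}
\begin{proof}
The sources are programmed in {\em moves}. A move changes some sources, possibly none, all in the same direction. It takes two slots, and the change occurs in the odd one if it is a rise and in the even one if it is a fall. This ensures the first part of (i).

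\smallskip
{\em Latches and gates.} A {\em latch} $\ell$ with data $a$ and controls $S,R$ consists of an inner join of $a$ and $S$, and of the join $\ell$ of the inner join and $R$. It is {\em closed} when $(S,R)=(0,1)$. While it is closed, $\ell$ cannot fall. Nor can it rise, since neither of its inputs can. To {\em open} the latch, give $(S,R)$ the successive values
\[
(1,1),\quad(0,1),\quad(0,0),\quad(0,1)
\]
while $a$ stays constant. If $a=1$, both joins hold $1$ from the first move on. If $a=0$, the inner join holds $0$ throughout, and $\ell$ holds $0$ from the third move on. Thus $\ell$ changes at most once and ends equal to $a$. Note that the inner join of a closed latch holds $0$ whenever $a$ does.

A {\em gate} is the join of two latches of its own. Suppose that both hold $\beta$ and that each is then opened once. The gate ends with the conjunction of the two values read if $\beta=0$, and with their disjunction if $\beta=1$.

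\smallskip
{\em The evaluator.} Let $\Phi=Q_mx_m\cdots Q_1x_1\,\varphi$. Take a node $z_0$, gates $z_1,\ldots,z_m$ such that both latches of $z_i$ have data $z_{i-1}$, and a latch $z$ with data $z_m$. The {\em controls} of the evaluator are $z_0$ and the controls of its latches; for the moment, suppose that they can be set freely. Define the following procedures.
\begin{itemize}
\item $\mathrm{Flush}(i,\beta)$ sets $z_0=\beta$ and opens the latches of $z_1,\ldots,z_i$ in this order. All these latches and gates then hold $\beta$.
\item $\mathrm{Eval}(0)$ sets $z_0$ to the value of $\varphi$ under the current assignment.
\item $\mathrm{Eval}(i)$ runs $\mathrm{Flush}(i,\beta)$, with $\beta=0$ if $Q_i=\forall$ and $\beta=1$ if $Q_i=\exists$. It then runs $\mathrm{Eval}(i-1)$ with $x_i=0$, opens the first latch of $z_i$, runs $\mathrm{Eval}(i-1)$ with $x_i=1$, and opens the second latch of $z_i$.
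\end{itemize}
Since $\mathrm{Eval}(i-1)$ opens no latch of $z_i$, induction shows that $\mathrm{Eval}(i)$ leaves in $z_i$ the value of $Q_ix_i\cdots Q_1x_1\,\varphi$.

Initially the $R$ controls hold $1$ and all other nodes hold $0$. The {\em program} runs $\mathrm{Eval}(m)$, opens $z$, and runs $\mathrm{Flush}(m,0)$. It restores the initial values, except that $z$ holds the truth value of $\Phi$; if $\Phi$ is false, $z$ never changes. It has at most $2^{\nu}$ moves, with $\nu=O(m)$, and each changes at most one control. Number the moves from $0$, and let $u(j)$ be the vector of the controls after move $j$, equal to the initial vector once the program has ended. The length of $\mathrm{Eval}(i)$ does not depend on the assignment, so $u(j)$ is computable from $j$ in polynomial time by descending the recursion.

\smallskip
{\em The generator.} It remains to produce $u(0),u(1),\ldots$ from sources of polynomial period. Let $\Pi\geq2^{\nu}$ be the product of the first $\nu$ primes. For each such prime $p$ and each residue $\rho$, take the bit indicating $j\equiv\rho\pmod p$ and its negation. By the Chinese remainder theorem and De Morgan's laws, one can construct in polynomial time a circuit of binary conjunctions and disjunctions $g_1,\ldots,g_M$, in topological order, that computes $u(j\bmod\Pi)$ from these input bits.

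Make every input bit a source, and every $g_i$ a gate whose latches read its two arguments. Make every control of the evaluator an {\em output latch} reading the corresponding output of the circuit. The controls of all these new latches are sources. Initially the latches are closed, the output latches hold the initial vector, and the other new joins and the input bits hold $0$. Let $\beta_i$ be $0$ if $g_i$ is a conjunction and $1$ otherwise. {\em Round} $j=0,1,\ldots$ is the following sequence of moves.
\begin{enumerate}
\item Make $2N$ moves that change nothing.
\item For $i=M,M-1,\ldots,1$, set all input bits to $\beta_i$ and open the latches of $g_1,\ldots,g_i$ in this order.
\item Give the input bits their values for $j$. Open the latches of $g_1,\ldots,g_M$ in this order, and then the output latches.
\item Set all input bits to $0$ and open the latches of $g_1,\ldots,g_M$ in this order.
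\end{enumerate}
Every setting of the input bits starts or ends with all of them equal, so it is a move. After phase 2, both latches of each $g_i$ hold $\beta_i$. Hence phase 3 evaluates the circuit, and the output latches pass to $u(j\bmod\Pi)$, each changing at most once. The evaluator therefore sees exactly the moves of the program, repeated forever and separated by slots in which its controls do not change.

All rounds take the same even and polynomial number $L$ of slots, and every source has period $L$ or $pL$ for a prime $p$ dividing $\Pi$. Phase 4 restores the initial values of the generator, apart from the output latches. So $T=\Pi L$ satisfies (i), (ii) and (iii).
\end{proof}

\begin{lemma}\label{lemma::simulation}
\reach\ and \target\ are \pspace-hard in unsigned graphs in each of the following cases and in their duals:
\begin{itemize}
\item[(1)] $\tall$ occurs at a degree at least $2$;
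\item[(2)] $\tany$ or $\tor^{\downarrow}$ occurs at a degree at least $2$;
\item[(3)] $\tand$ or $\tand^{\downarrow}$ occurs at a degree at least $2$, and degree $1$ has type $\tcopy^{\uparrow}$.
\end{itemize}
\end{lemma}
\begin{proof}
The cascade of Lemma~\ref{lemma::cascade} is simulated in each case.

(1) Replace every source by a cycle of delay nodes as long as its period, and every join by an $\tall$ node. Subdivide the arcs with delay nodes so that all paths from the sources to a node $v$ have the same length $d_v\leq N$. Regard delay nodes as joins with two equal inputs. On a source cycle, put $d_v=0,-1,-2,\ldots$, going backward from the node that is read. Then $\omega_t(v)=v(t-d_v)$, for $t\geq N$, is an evolution.

(2) In the same graph with $\tany$ nodes, put
\[
\omega_t(v)=v(t-d_v)\oplus\big((t-d_v)\bmod 2\big).
\]
This is consistent around the source cycles, which have even length. Let $s=t+1-d_v$. An arc $(a,v)$ fails to be tense at time $t$ exactly when $a(s)\neq v(s-1)$. So the $\tany$ node keeps its opinion exactly when the join changes in slot $s$, as the formula requires. A factor $11$ in a history would be a rise in an even slot or a fall in an odd slot, which (i) excludes. Since $\tor^{\downarrow}$ differs from $\tany$ only in never keeping a $1$, the same formula is an evolution for $\tor^{\downarrow}$.

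(3) Represent the value $v=v(s)$ by the block $(v,\bar v,0,0)$ of four consecutive opinions. Such histories contain no $11$, so delay nodes obtained from $\tand$ or $\tand^{\downarrow}$ transmit them, and a source becomes a cycle four times as long as its period. A cycle of four $\tcopy^{\uparrow}$ nodes with a single $0$ supplies the periodic masks $1011$ and $0111$. A join $v$ of $a$ and $b$ becomes four nodes, whose blocks for slot $s$ are as follows, with $v^-=v(s-1)$:
\[
\begin{array}{ll}
n_1=\tand(a,b) & (a\wedge b,\ \bar a\wedge\bar b,\ 0,\ 0),\\
n_2=\tcopy^{\uparrow}(n_1) & (v^-\vee v,\ \bar v,\ v,\ \bar v),\\
n_3=\tand(n_2,1011)\qquad & (v^-\vee v,\ 0,\ v,\ \bar v),\\
n_4=\tand(n_3,0111) & (0,\ 0,\ v,\ \bar v).
\end{array}
\]
For the second line, the previous block of $n_2$ ends with the negation of $v^-$. Its next opinion is therefore $v^-\vee(a\wedge b)=v^-\vee v$, and the following one is the negation of $(v^-\vee(a\wedge b))\wedge(a\vee b)=v$. Using $\tand^{\downarrow}$ in place of $\tand$ only changes the first entry of $n_3$, into $v^-$. Thus $n_4$ shows the representation of $v$ with a delay of six steps. Delays are equalized as in (1), and are at most $6N$.

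Start the evolution at time $N$ in cases (1) and (2), and at time $6N+4$ in case (3). Outside the source cycles, the starting configuration refers only to slots $0,\ldots,4N$, so by (ii) it is computable from the initial values of the cascade. Let $z'$ be the node representing $z$; in case (3), take its node $n_2$. Add a node $z''$, on a cycle of two delay nodes, that always holds the opinion $z'$ would hold if $z$ were constantly $1$. This opinion is constant in case (1) and alternates in the other cases. Finally, let $\omega^*$ be defined like the starting configuration, with the value of $z$ replaced by $1$.

If $\Phi$ is true, $\omega^*$ is reached after $T$ steps ($4T$ in case (3)), and $z'$ and $z''$ agree in it. If $\Phi$ is false, $z'$ and $z''$ disagree at all times, so $\omega^*$ is never reached. The targets $\omega^*$ and $\{z',z''\}$ thus give reductions from the truth of quantified Boolean formulas, which is \pspace-complete \cite{SM1973}.
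\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::reach}]
The upper bounds are Lemmas~\ref{lemma::unary} and~\ref{lemma::disjunctive}. Let $\dynamics$ be covered neither by $\For$ nor by $\Fand$. Every type of degree one lies in one of these families, so some degree $k\geq2$ is active. By Lemma~\ref{lemma::circuit}, it may be assumed that $\dynamics$ is covered by one of the four $\mathcal{H}$ families. By cases (1) and (2) of Lemma~\ref{lemma::simulation}, it may be assumed that no degree $k\geq2$ has type $\tall$, $\tany$, $\tor^{\downarrow}$ or $\tand^{\uparrow}$. Up to duality, $\dynamics$ is then covered by $\Hand$ and all its active degrees $k\geq2$ have types in $\Fand$. So degree $1$ has type $\tcopy^{\uparrow}$, and case (3) applies.

In signed graphs, the only further dynamics with an active degree $k\geq2$ are covered by $\For$ or $\Fand$, and Lemma~\ref{lemma::circuit} applies to them.
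\end{proof}

\section{The Unanimity Rule: complexity of reaching an equilibrium}\label{sec::equil}
This section shows that the bound of Lemma~\ref{lemma::all} is tight. Krentel \cite{Krentel1988} proved that it is \pnp-complete to decide whether a Boolean formula is satisfiable and its lexicographically greatest satisfying assignment sets the last variable to $1$. Appending one variable for each subformula gives the following \pnp-hard problem: given a 3-CNF formula $\varphi(x_1,\ldots,x_m)$ and an index $r$, is $\varphi$ satisfiable, with $x_r=1$ in its greatest satisfying assignment? The first step turns the lexicographic order into the order of time.

\begin{lemma}\label{lemma::coding}
From $(\varphi,r)$ one can compute in polynomial time two disjoint sets $X_0,X_1\subseteq\mathbb{Z}$, each given as an intersection of periodic sets of polynomial period, such that $(\varphi,r)$ is a positive instance if and only if $X_0\cup X_1$ has a least nonnegative element and this element lies in $X_1$.
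\end{lemma}
\begin{proof}
Split the first $m(m+1)/2$ primes, in increasing order, into groups of sizes $1,2,\ldots,m$, with products $M_1,\ldots,M_m$. Let $\Pi=M_1\cdots M_m$ and $W_\ell=\Pi/M_\ell$. The {\em code} of an assignment $x$ is $\sum_\ell(1-x_\ell)W_\ell$. Since $W_1=\Pi/2$ and $W_{\ell+1}\leq W_\ell/2$, codes lie in $[0,\Pi)$, and greater assignments have smaller codes. Let $X_\epsilon$ consist of the integers congruent modulo $\Pi$ to the code of a satisfying assignment with $x_r=\epsilon$. The equivalence follows.

Modulo $M_\ell$ the code of $x$ equals $(1-x_\ell)W_\ell$, and $W_\ell$ is coprime to $M_\ell$. Fix a prime $p_\ell$ dividing $M_\ell$. An integer $i$ is congruent to a code if and only if, for every $\ell$ and every prime $p$ dividing $M_\ell$, it is congruent to $0$ or to $W_\ell$ modulo $\mathrm{lcm}(p,p_\ell)$. In that case $x_\ell=1$ exactly when $p_\ell$ divides $i$. So each clause, and the condition $x_r=\epsilon$, is a condition on $i$ modulo a product of at most three of the primes.
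\end{proof}

\begin{lemma}\label{lemma::hard}
If $\tall$ occurs at a degree at least $2$, \equil\ is \pnp-hard in unsigned graphs. For the Unanimity Rule this holds in strongly connected graphs of in-degree at most $2$.
\end{lemma}
\begin{proof}
For each periodic set $Y$ in the intersection defining $X_1$, define a sequence $a$ by $a_{2i}=a_{2i+1}=0$ if $i\in Y$, and $a_{2i}=a_{2i+1}=1$ otherwise. For each set $Y$ in the intersection defining $X_0$, define $b$ by letting $b_{2i}=1$ exactly when $i\in Y$, and $b_{2i+1}=0$. Each sequence has an even period $\pi$ of polynomial size. Let $a^*$ be the disjunction of the sequences $a$, and $b^*$ the conjunction of the sequences $b$. Then
\[
a^*_j=0\iff\lfloor j/2\rfloor\in X_1,\qquad b^*_j=1\iff j\mbox{ is even and }j/2\in X_0.
\]
Put $g_j=0$ for $j\leq0$ and $g_j=g_{j-2}\vee b^*_{j-2}$ for $j\geq1$. Thus $g_{j-2}\leq g_j$ for all $j$, and $g_j=0$ for odd $j$.

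\smallskip
{\em The network.} Consider a network of joins in which an input may be {\em lagged}: $v^{[\delta]}$ has value $v(s-\delta)$ in slot $s\in\mathbb{Z}$. {\em Block} $j$ consists of slots $4j,\ldots,4j+3$. There are four joins $h',h,e,f$, one join $\alpha$ for each sequence $a$, and one join $\beta$ for each sequence $b$. A binary tree of joins without lags combines the $\alpha$'s into a root $\alpha^*$, and another combines the $\beta$'s into $\beta^*$.
\[
\begin{array}{c|l|l}
\mbox{join} & \mbox{inputs} & \mbox{regular values in block } j\\ \hline
h' & h^{[8]},\ e^{[6]} & (1,\ 1,\ g_{j-2},\ g_{j-2})\\
h & h',\ f^{[6]} & (1,\ 1,\ g_j,\ g_j)\\
\alpha & h,\ \alpha^{[4\pi]} & (1,\ 1,\ a_j\vee g_j,\ g_j)\\
\beta & h,\ \beta^{[4\pi]} & (b_{j-1}\vee g_{j-1},\ 1,\ g_j,\ g_j)\\
f & \beta^*,\ f^{[8]} & (g_{j+1},\ 1,\ 1,\ 1)\\
e & \alpha^*,\ e^{[8]} & (g_{j-1},\ g_{j-1},\ 1,\ g_j)
\end{array}
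\]
The regular values of a tree node are those of an $\alpha$, or of a $\beta$, for the disjunction, or the conjunction, of the sequences below it. In negative blocks all joins are given their regular values. Informally, a time in $X_1$ extinguishes the pulses of $e$, unless an earlier time in $X_0$ has merged them in pairs.

\smallskip
{\em Claim.} If all blocks before $j\geq0$ are regular, then block $j$ is regular for every join other than $e$, and so are the first two slots of $e$. The rest of the block of $e$ is regular provided that
\begin{equation}\label{eq::alive}
a^*_j\vee g_{j-1}\vee g_j=1.
\end{equation}
The joins are checked in order, using $g_{i-2}\leq g_i$ and the evenness of $\pi$.
\begin{itemize}
\item The inputs of $h'$ are $(1,1,g_{j-2},g_{j-2})$ and $(1,g_{j-2},g_{j-2},g_{j-2})$. They can differ only in the second slot, where $h'$ keeps the value $1$.
\item The inputs of $h$ are $(1,1,g_{j-2},g_{j-2})$ and $(1,1,g_j,1)$. Its last two values are $\maj(g_{j-2},g_j,1)=g_j$ and $\maj(g_{j-2},1,g_j)=g_j$.
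\item The last two values of $\alpha$ are $\maj(g_j,a_j\vee g_{j-\pi},1)=a_j\vee g_j$ and $\maj(g_j,g_{j-\pi},a_j\vee g_j)=g_j$.
\item The first value of $\beta$ is $\maj(1,b_{j-1}\vee g_{j-1-\pi},g_{j-1})=b_{j-1}\vee g_{j-1}$, and the second is $1$. The last two are $\maj(g_j,g_{j-\pi},1)=g_j$ and $\maj(g_j,g_{j-\pi},g_j)=g_j$.
\item In the first tree, inputs can differ only in the third slot, which follows a $1$, so the join takes their disjunction. In the second tree they can differ only in the first slot, and only if the preceding value $g_{j-1}$ is $0$, so the join takes their conjunction.
\item The first value of $f$ is $\maj(b^*_{j-1}\vee g_{j-1},g_{j-1},1)=g_{j+1}$. Both inputs are $1$ in the second slot, and $f^{[8]}$ stays $1$ for the rest of the block.
\item The first two values of $e$ are $\maj(1,g_{j-3},g_{j-1})=g_{j-1}$. The third is $\maj(a^*_j\vee g_j,1,g_{j-1})$, the left side of (\ref{eq::alive}). If this is $1$, the fourth is $\maj(g_j,g_{j-2},1)=g_j$.
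\end{itemize}
This proves the claim.

Suppose that $(\varphi,r)$ is a negative instance. If $X_0\cup X_1$ is empty, then $a^*_j=1$ for all $j$. Otherwise its least nonnegative element $i$ lies in $X_0$, so $a^*_j=1$ for $0\leq j\leq2i+1$ and $g_j=1$ for all even $j\geq2i+2$. In both cases (\ref{eq::alive}) holds for all $j\geq0$. Hence $h$ takes the values $(1,1,0,0)$ in every odd block, and never stops changing.

Suppose that the least element $i$ lies in $X_1$, and let $J=2i$. Then all blocks before $J$ are regular, $a^*_J=a^*_{J+1}=0$, and $g_j=0$ for $j\leq J+3$. The first irregular value is that of $e$ in slot $4J+2$. The other joins read $e$ only with lag $6$, so they remain regular through block $J+1$. Now $e$ enters block $J$ with value $0$, and it has an input equal to $0$ in every slot of blocks $J$ and $J+1$: this is $e^{[8]}$ in the first two slots of each block and $\alpha^*$ in the last two. So $e$ is $0$ in eight consecutive slots. Since $e(s-1)=e(s-8)=0$ implies $e(s)=0$, it is $0$ forever.

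\smallskip
{\em The graph.} Let $K$ be the number of joins. Number them $d_v\in\{1,\ldots,K\}$ so that $d_u<d_v$ whenever $u$ is an input of $v$ without lag. Make every join an $\tall$ node, and realize an input $u^{[\delta]}$ of $v$ by a path through delay nodes with $K\delta+d_v-d_u\geq1$ arcs. Repeating an update of a join with unchanged inputs has no effect. Therefore
\[
\omega_t(v)=v\big(\lfloor (t-d_v)/K\rfloor\big)\qquad(t\geq K),
\]
with the correspondingly delayed opinions on the paths, is an evolution. The graph and $\omega_K$ are computable in polynomial time. The graph has in-degree at most $2$, and it is strongly connected, since every node lies on a closed walk through $h$.

For a negative instance, $h$ changes forever. For a positive instance, $e$ is eventually constant, and then so is every node, as observed in the proof of Lemma~\ref{lemma::all}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::unanimity}]
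The first assertion is in Lemma~\ref{lemma::any}. The second follows from Lemmas~\ref{lemma::all} and~\ref{lemma::hard}.
\end{proof}

\end{document}
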